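# Few-shot Conformal Prediction with Overlapping Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot conformal prediction calibrates on auxiliary tasks that are exchangeable with the target task. In few-shot classification, however, auxiliary tasks are made by recombining a fixed pool of classes, while the target consists of new classes. Exchangeability then fails. We study calibration tasks that are arbitrary functions of shared independent sources and have the same marginal score distribution as an independent target. Let $\nu$ be the fractional matching number of their overlap pattern. For large $\nu$ and significance levels between $(\log\nu)^4/\nu$ and $1/2$, a weighted quantile at a slightly randomized level loses only $O(\log\nu/(\nu\log\log\nu))$ coverage. This holds even when every two tasks are dependent, a case in which concentration arguments give $O(\nu^{-1/2})$. For $N$-way episodes from $C\ge4N$ exchangeable classes, we obtain the same rate with $\nu=C/N$, explicit constants, and no randomization. The rate is optimal for such quantile rules, including its logarithmic factor. Moreover, no finite threshold computed from the calibration scores can guarantee an error below $1/(\nu+1)$.

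## 1 Introduction

Conformal prediction (CP) turns a model's scores into a set that contains the correct label with probability at least $1-\epsilon$ (Vovk et al., 2005). It needs calibration data, which a few-shot task lacks. Fisch et al. (2021) proposed borrowing this data from auxiliary tasks. Their meta conformal predictor learns a nonconformity measure and a quantile predictor, and then corrects the predicted quantile on $l$ held-out tasks. If these tasks are exchangeable with the target, the resulting set satisfies

$$\mathbb P\big(Y^{\rm test}\in\mathcal M(X^{\rm test})\big)\ge1-\epsilon. \tag{1}$$

The guarantee requires raising the calibration level by only $O(1/l)$.

In this paper, we ask what becomes of Eq. (1) when the target's classes are new. Few-shot classification tasks are *episodes*, each made by choosing $N$ classes from a pool of $C$. A target drawn from the same pool is exchangeable with the calibration episodes. A target made of new classes is not, because the calibration episodes share classes with each other and share none with it.

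Consider 10-way classification with a pool of 20 calibration classes. There are 184,756 different episodes, so calibration data appears plentiful. Yet every finite correction computed from their scores has worst-case error at least $1/3$ on new classes (Proposition 5.2). The number of tasks is the wrong measure of calibration size.

The right measure is the *fractional matching number* $\nu$ of the overlap pattern, which is $C/N$ for episodes. It is known to govern the concentration of averages (Wang et al., 2017), and concentration gives a coverage gap of order $\nu^{-1/2}$. CP on $\nu$ independent tasks does much better: fluctuations above and below the target cancel, leaving a gap of order $1/\nu$. We show that this cancellation survives arbitrary overlap, at the rate

$$\rho(\nu):=\frac{\log\nu}{\nu\,\log\log\nu}.$$

Our contributions are the following:

- **A guarantee for any overlap pattern.** Suppose the tasks are built from independent sources and match an independent target in marginal distribution. For large $\nu$ and $(\log\nu)^4/\nu\le\epsilon\le1/2$, a weighted quantile whose level is randomized by $o(\nu^{-1/2})$ loses $O(\rho(\nu))$ coverage. The bound does not depend on how many sources a task uses or how many other tasks it meets (Theorem 4.4).
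- **An explicit correction for new classes.** For $C\ge4N$ exchangeable classes, the ordinary quantile over episodes satisfies Eq. (1) after a computable change of level (Theorem 4.5).
- **Matching lower bounds.** For fixed $\epsilon$, large $\nu$ and $N\ge\log\nu$, these quantile rules need a correction of order $\rho(\nu)$ (Theorem 5.1). For every overlap pattern, $\nu$ also limits every other rule based on the calibration scores (Proposition 5.2).

## 2 Related Work

**Conformal prediction across tasks.** Guarantees for a new task or group are given by Fisch et al. (2021), Park et al. (2022), Dunn et al. (2023), and Lee et al. (2023). Mallick et al. (2026) also use a few observations from the test group. These works treat the groups as independent or exchangeable units. Noonan (2026) describes the fluctuations of coverage when scores form independent clusters. Our tasks need not split into independent clusters at all.

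**Dependent calibration data.** Oliveira et al. (2024) derive coverage from concentration, which gives square-root rates. Bates et al. (2021) use concentration of U-statistics to control risks defined on tuples. The closest result to ours is that of Barber and Pananjady (2025), who improve the square-root rate to a linear one for mixing time series. Their argument deletes the scores near a given time. Under overlap, deletion costs the fraction of tasks that meet a given task. This is of order $\min\{1,N^2/C\}$ for episodes, and can equal one in general. Lee et al. (2024) predict monotone functions of the individual scores in a new batch, whereas our scores may depend on a whole episode in any way. Lunde et al. (2026) treat dyadic data through permutation invariance.

**Learning from networked examples.** Our model of overlap, and the idea of weighting by a fractional matching, come from Wang et al. (2017). The equally weighted case is known as a read-$k$ family (Gavinsky et al., 2015). The tail bounds in both papers follow from an inequality of Finner (1992). They control the size of a quantile's fluctuations, while our problem is to control its much smaller bias.

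## 3 Background

We first recall the calibration step that we modify, and then the inequalities available under overlap. All probabilities are conditional on meta-training, which uses separate data. Proofs are in Appendix A.

### 3.1 Meta conformal prediction

Given a task's support set, a meta-learned model assigns a nonconformity score $\widehat V^{(x,y)}$ to each candidate pair, and a quantile predictor outputs a cut-off $\widehat Q$. For a correctly labeled query, call $R:=\widehat V^{(X,Y)}-\widehat Q$ the *residual*.

Each calibration task $i=1,\dots,l$ supplies a distribution function $F_i$ of residuals. It may be exact or empirical, and may be a single point mass. Given weights $w_i\ge0$ summing to one, define

$$\widehat F:=\sum_iw_iF_i,\qquad \Lambda(\beta):=\inf\{r:\widehat F(r)\ge\beta\}\in[-\infty,\infty],$$

$$\mathcal M(x):=\big\{y:\widehat V^{(x,y)}\le\widehat Q+\Lambda(\beta)\big\}. \tag{2}$$

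The target label is covered exactly when $R^{\rm test}\le\Lambda(\beta)$. Fisch et al. (2021) take equal weights and $\beta=(1-\epsilon)(1+1/l)$.

### 3.2 Fractional matchings

Let $\omega_1,\dots,\omega_n$ be independent *sources*, such as classes together with their examples. Task $i$ uses a fixed nonempty set $S_i$ of sources. We say that the weights have *effective size* $\nu$ if

$$\sum_{i:\,j\in S_i}w_i\le1/\nu\qquad\text{for every source }j. \tag{3}$$

The largest feasible value, $\nu^*$, is the fractional matching number. It is found by a linear program.

A *$\nu$-average* is a variable $W=\sum_iw_i(f_i-\mathbb Ef_i)$, where each $f_i\in[0,1]$ is a function of $\omega_{S_i}$. We write $v:=\sum_iw_i\operatorname{Var}f_i$ and $\varphi(\theta):=e^\theta-1-\theta$. The following facts are standard.

**Lemma 3.1 (Averages under overlap).** *Assume Eq. (3). For every $\nu$-average $W$ and every square-integrable function $u$ of the sources:*

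*(a) $\operatorname{Var}W\le v/\nu$, and $\sum_iw_i\operatorname{Var}\mathbb E[u\mid\omega_{S_i}]\le\operatorname{Var}(u)/\nu$.*

*(b) $\log\mathbb Ee^{\theta\nu W}\le\nu v\,\varphi(|\theta|)$ for all real $\theta$. Consequently, $\mathbb P(W\ge x)\le\exp\big(-\nu x^2/(2v+2x/3)\big)$ for $x>0$.*

## 4 Meta Conformal Prediction with Overlapping Tasks

We leave both meta-learned models unchanged and alter only their calibration:

1. Choose weights that satisfy Eq. (3), with $\nu$ as large as possible.
2. Lower $\epsilon$ by a correction of order $\rho(\nu)$. For a general overlap pattern, also add a small Gaussian perturbation to the level.
3. Return the set in Eq. (2).

We give the model in §4.1, treat arbitrary overlap in §4.2, and specialize to episodes in §4.3.

### 4.1 Task formulation

**Definition 4.1 (Overlapping tasks).** Let $F$ be the distribution function of $R^{\rm test}$. The calibration tasks are *overlapping copies* of the target if

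- each $F_i$ is a function of $\omega_{S_i}$;
- $\mathbb EF_i(r)=F(r)$ for all $i$ and $r$; and
- $R^{\rm test}$ is independent of the sources.

Thus each calibration task, viewed alone, looks like the target. The sources may have different distributions. Randomness private to one task counts as an extra source and does not change $\nu$.

The definition allows very dense dependence. For example, give each pair of tasks its own shared source. Then $\nu^*=l/2$, although no two tasks are disjoint (Wang et al., 2017). Discarding overlapping tasks would leave only one.

It is convenient to put residuals on a uniform scale. Map $r$ to $F(r-)+U\,(F(r)-F(r-))$, with $U$ an independent uniform variable. Let $G_i$ be the distribution function of the image of $F_i$. The image of $F$ is uniform, so $\mathbb EG_i(t)=t$ on $[0,1]$. Put

$$\widehat G:=\sum_iw_iG_i,\qquad\sigma^2(t):=\operatorname{Var}\widehat G(t).$$

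This change of scale is used only in the analysis.

### 4.2 Calibrating under arbitrary overlap

Over- and under-coverage cancel if two conditions hold. The fluctuations of $\widehat G(t)$ must be nearly symmetric, and their size must change slowly with $t$. The next two lemmas supply these conditions.

**Lemma 4.2 (Near symmetry).** *Let $W$ be a $\nu$-average with variance $\sigma^2$, and let $Z$ be standard normal. For any $\psi$ with bounded second and third derivatives,*

$$|\mathbb E\psi(W)-\mathbb E\psi(\sigma Z)|\le4\|\psi''\|_\infty\frac{\sqrt v}{\nu^{3/2}}+\|\psi'''\|_\infty\frac v{\nu^2}.$$

**Lemma 4.3 (Slowly changing variance).** *Under Definition 4.1 and Eq. (3), with $\nu\ge e^e$, all $t,t'\in[0,1]$ satisfy*

$$|\sigma^2(t')-\sigma^2(t)|\le4\rho(\nu)\big(|t'-t|+1/\nu\big).$$

As intuition for Lemma 4.3, suppose we learn that one task's residual lies in a narrow interval. That task may meet all the others. Even so, for a typical task, the news moves the conditional mean of $\widehat G$ by only a Poisson-like number of steps of size $1/\nu$. The factor $\log\nu/\log\log\nu$ is the upper $1/\nu$-quantile of that number.

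**Theorem 4.4 (Overlapping meta CP).** *There are absolute constants $K$ and $\nu_0$ with the following property. Assume Definition 4.1 and Eq. (3), with*

$$\nu\ge\nu_0,\qquad(\log\nu)^4/\nu\le\epsilon\le1/2,\qquad(\log\nu)^{-1/7}\le\gamma\le1.$$

*Let $h:=\gamma\sqrt{\epsilon(1-\epsilon)/\nu}$, draw an independent standard normal $Z$, and use the correction $\Lambda:=\Lambda(1-\epsilon+hZ)$. Then*

$$\mathbb P\big(Y^{\rm test}\in\mathcal M(X^{\rm test})\big)\ge1-\epsilon-K\rho(\nu).$$

*If $F$ is continuous, the coverage is also at most $1-\epsilon+K\rho(\nu)$. In that case, the coverage conditional on calibration, $F(\Lambda)$, satisfies for every $x>0$*

$$\mathbb P\big(|F(\Lambda)-(1-\epsilon)|>x\big)\le2\exp\left(-\frac{\nu x^2}{2(1+\gamma^2)\epsilon(1-\epsilon)+3x}\right). \tag{4}$$

To obtain Eq. (1), we run the procedure at $\epsilon-K\rho(\nu)$, provided this lies in the stated range. The randomization is inexpensive. With $\gamma=(\log\nu)^{-1/7}$, the variance term in Eq. (4) is $(1+o(1))\,\epsilon(1-\epsilon)/\nu$, as for split CP on $\nu$ independent scores. We have not computed $K$ or $\nu_0$.

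### 4.3 Calibrating on episodes

For episodes, symmetry gives explicit constants and removes the randomization. It also lets us weaken independence to exchangeability.

Take $C+N$ exchangeable classes. The first $C$ form the calibration pool and the last $N$ form the target. For any set $T$ of $N$ classes, let $F_T$ be the distribution of the residual in a random episode built from $T$. We assume that $F_T$ is a fixed symmetric function of the classes in $T$. Given all the classes, $R^{\rm test}$ is drawn from the target's $F_T$.

Let $\widehat F$ be the average of $F_T$ over all $N$-subsets of the pool, so that $\nu=C/N$. Define

$$\kappa(a):=1+\inf_{\theta>0}\frac{\log\nu+a\,\varphi(\theta)}\theta .$$

**Theorem 4.5 (Episodic meta CP).** *In this setting, let $C\ge4N$ and $\epsilon\in(0,1)$, and suppose that $\delta:=\epsilon-\kappa(\epsilon)/\nu$ is nonnegative. Then each of the following corrections satisfies Eq. (1):*

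*(a) the quantile $\Lambda(1-\delta)$;*

*(b) the $m$-th largest of $l$ residuals drawn independently from $\widehat F$, for any integer $1\le m\le\delta(l+1)$.*

Part (b) means that we can sample episodes, with one query each, instead of enumerating them. As $\nu\to\infty$, we have $\kappa(\epsilon)/\nu\le(1+o(1))\rho(\nu)$. For example, if $\nu=200$ and $\epsilon=0.1$, then $\theta=3.2$ gives $\kappa<3.3$. Calibrating at level $0.9165$ therefore guarantees 90% coverage on new classes, for any $N$.

One could instead apply ordinary meta CP to $\lfloor C/N\rfloor$ randomly chosen disjoint episodes. This is valid, but the result depends on the partition drawn. Our $\widehat F$ is the average of that estimate over all partitions, so its variance at each point is never larger.

## 5 Lower Bounds

**The logarithmic factor.** It is tempting to keep the formula of Fisch et al. (2021) and replace $l$ by $C/N$. This fails, as does any constant multiple of that correction.

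**Theorem 5.1 (Necessary correction).** *Fix $\epsilon\in(0,1/2]$. Let $\nu=C/N$ be sufficiently large in terms of $\epsilon$, and let $N\ge\log\nu$. There are i.i.d. classes and continuous distributions $F_T$ such that, for all $|d|\le\nu^{-1/2}$ and $0\le h\le\nu^{-1/2}$,*

$$\mathbb P\big(R^{\rm test}\le\Lambda(1-\epsilon+d+hZ)\big)\le1-\epsilon+d-\rho(\nu)/20.$$

This example meets the assumptions of both Theorem 4.4 and Theorem 4.5. Neither rate can be improved.

**The effective number of tasks.** We next allow any *calibration rule*, meaning any possibly randomized map from $(F_1,\dots,F_l)$ to a correction $\Lambda$.

**Proposition 5.2 (Limits for all rules).** *Fix any sets $S_1,\dots,S_l$, and consider the models allowed by Definition 4.1.*

*(a) With optimal weights, $\Lambda(1)$ has error probability at most $1/(\nu^*+1)$ in every model.*

*(b) If a rule is finite whenever all $F_i$ are point masses, its worst-case error probability is at least $1/(\nu^*+1)$.*

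*(c) For every rule and every $\epsilon\in[1/\nu^*,1/2]$, there is a model with continuous $F$ in which $|F(\Lambda)-(1-\epsilon)|\ge\frac1{32}\sqrt{\epsilon/\nu^*}$ with probability at least $1/4$.*

*For episodes, $\nu^*=C/N$, and (b) and (c) hold with i.i.d. classes.*

For episodes, the threshold in (a) and (b) is $N/(C+N)$, the Erdős–Ko–Rado bound on the density of an intersecting family. Part (c) shows that the scale in Eq. (4) is optimal for every overlap pattern. These bounds concern corrections computed before the target is seen. They do not cover methods that build new calibration episodes from the target's support classes.

## 6 Conclusion

Recombining classes creates many tasks but a limited amount of calibration information. We showed that the fractional matching number measures this amount, and that quantile calibration retains the second-order accuracy of CP up to a sharp factor of $\log\nu/\log\log\nu$. This extends meta conformal prediction to targets whose classes were never seen in calibration.

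Our guarantees remain marginal over the target task. We do not know whether the randomization in Theorem 4.4 can be removed for every overlap pattern, as it can for episodes.

## A Proofs

Throughout, $\lambda:=1/\nu$, $L:=\log\nu$, and $\rho:=\rho(\nu)$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $i\ni j$ if $j\in S_i$.

Let $\mathcal F_j$ be generated by $\omega_1,\dots,\omega_j$, and put $\Delta_ju:=\mathbb E[u\mid\mathcal F_j]-\mathbb E[u\mid\mathcal F_{j-1}]$. Then $\operatorname{Var}u=\sum_j\|\Delta_ju\|_2^2$. By independence, $\Delta_j$ commutes with $\mathbb E[\,\cdot\mid\omega_S]$. If $u$ is a function of $\omega_S$, then so is $\Delta_ju$, and $\Delta_ju=0$ for $j\notin S$.

We use Finner's (1992) inequality in the following form. Under Eq. (3), nonnegative functions $g_i$ of $\omega_{S_i}$ satisfy

$$\mathbb E\prod_ig_i^{\nu w_i}\le\prod_i(\mathbb Eg_i)^{\nu w_i}. \tag{5}$$

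We also use a change of measure familiar from adaptive data analysis (Russo and Zou, 2016). Suppose $0\le g\le1$ and $\mathbb Eg=\eta>0$. Jensen's inequality under the density $g/\eta$ gives, for bounded $X$,

$$\mathbb E[gX]\le\eta\big(\log(1/\eta)+\log\mathbb Ee^X\big). \tag{6}$$

### A.1 Proof of Lemma 3.1

We have $\Delta_jW=\sum_{i\ni j}w_i\Delta_jf_i$. By Cauchy–Schwarz, $\|\Delta_jW\|_2^2\le\lambda\sum_iw_i\|\Delta_jf_i\|_2^2$. Summing over $j$ gives the first claim of (a). For the second,

$$\operatorname{Var}\mathbb E[u\mid\omega_{S_i}]=\sum_{j\in S_i}\big\|\mathbb E[\Delta_ju\mid\omega_{S_i}]\big\|_2^2\le\sum_{j\in S_i}\|\Delta_ju\|_2^2 .$$

Multiply by $w_i$, sum over $i$, and use Eq. (3).

For (b), apply Eq. (5) to $g_i=e^{\theta(f_i-\mathbb Ef_i)}$, which satisfies $\mathbb Eg_i\le\exp(\varphi(|\theta|)\operatorname{Var}f_i)$. The tail bound follows by the usual Chernoff argument for Bernstein's inequality. ∎

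### A.2 Proof of Lemma 4.2

We proceed in three parts. The first is a Fefferman-type martingale inequality (see Garsia, 1973). The second shows that the quadratic variation of $W$ concentrates. The third is Lindeberg's replacement argument for martingales, as in Bolthausen (1982).

**(1)** Let $H_j$ be a square-integrable $(\mathcal F_j)$-martingale with $H_0=0$, and let $f\in[0,1]$ be a function of the sources. We claim that

$$\Big\|\sum_j(H_j-H_{j-1})\Delta_jf\Big\|_2\le2\|H_n\|_2. \tag{7}$$

Put $P_j:=\mathbb E[f\mid\mathcal F_j]-\frac12$. Summation by parts writes the sum as

$$H_nP_n-\sum_jP_{j-1}(H_j-H_{j-1})-\sum_jH_{j-1}\Delta_jf.$$

Since $|P_j|\le\frac12$, each of the first two terms has norm at most $\frac12\|H_n\|_2$. For the third, let $A_j:=\max_{k\le j}H_k^2$. Its squared norm is at most

$$\mathbb E\sum_jA_{j-1}(\Delta_jf)^2=\mathbb E\sum_k(A_k-A_{k-1})\operatorname{Var}(f\mid\mathcal F_k)\le\tfrac14\mathbb EA_n\le\mathbb EH_n^2,$$

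by Doob's inequality. This proves Eq. (7).

**(2)** Write $D_j:=\Delta_jW$, so that $|D_j|\le\lambda$. Define

$$B_{ii'}:=\sum_j\Delta_jf_i\,\Delta_jf_{i'},\qquad B_i:=\sum_{i'}w_{i'}B_{ii'}=\sum_{j\in S_i}D_j\Delta_jf_i,$$

$$V:=\sum_jD_j^2=\sum_{i,i'}w_iw_{i'}B_{ii'}.$$

Apply Eq. (7) with $f=f_i$, first to the martingale with increments $D_j\mathbf 1\{j\in S_i\}$ and then to the one with increments $\Delta_jf_{i'}\mathbf 1\{j\in S_i\}$. This gives

$$\mathbb EB_i^2\le4\sum_{j\in S_i}\mathbb ED_j^2,\qquad\mathbb EB_{ii'}^2\le4\sum_{j\in S_i}\mathbb E(\Delta_jf_{i'})^2.$$

By Eq. (3) and the bound $\sigma^2\le\lambda v$,

$$\sum_iw_i\mathbb EB_i^2\le4\lambda^2v,\qquad\sum_{i,i'}w_iw_{i'}\mathbb EB_{ii'}^2\le4\lambda v.$$

The variable $B_{ii'}$ depends only on the sources in $S_i\cup S_{i'}$. Inclusion–exclusion on the condition $j\in S_i\cup S_{i'}$ therefore yields

$$\Delta_jV=2\sum_{i\ni j}w_i\Delta_jB_i-\sum_{i\ni j}\sum_{i'\ni j}w_iw_{i'}\Delta_jB_{ii'}.$$

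The weights in these two sums total at most $\lambda$ and $\lambda^2$, respectively. We apply Cauchy–Schwarz to each, sum over $j$, and use the triangle inequality. Since $\mathbb EV=\sigma^2$,

$$\|V-\sigma^2\|_2\le2\sqrt{\lambda\cdot4\lambda^2v}+\sqrt{\lambda^2\cdot4\lambda v}=6\sqrt{\lambda^3v}.$$

Now let $s_j^2:=\mathbb E[D_j^2\mid\mathcal F_{j-1}]$ and $V^\circ:=\sum_js_j^2$. Then $\|V-V^\circ\|_2^2\le\sum_j\mathbb ED_j^4\le\lambda^2\sigma^2\le\lambda^3v$. Hence

$$\mathbb E|V^\circ-\sigma^2|\le7\sqrt{\lambda^3v}. \tag{8}$$

**(3)** Let $u(x,a):=\mathbb E\psi(x+\sqrt aZ)$ and $W_j:=D_1+\dots+D_j$. Define

$$a_j:=(\sigma^2-s_1^2-\dots-s_j^2)_+,\qquad b_j:=a_{j-1}-a_j.$$

Both are $\mathcal F_{j-1}$-measurable, and $0\le b_j\le s_j^2\le\lambda^2$.

The value $u(W_{j-1},a_{j-1})$ is the average of $u(W_{j-1}+\sqrt{b_j}Z,a_j)$ over an independent $Z$. Expanding $u(\cdot,a_j)$ about $W_{j-1}$, and using $\mathbb E|Z|^3\le2$, we get

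$$\big|\mathbb E[u(W_j,a_j)-u(W_{j-1},a_{j-1})\mid\mathcal F_{j-1}]\big|\le\tfrac12\|\psi''\|_\infty(s_j^2-b_j)+\tfrac12\|\psi'''\|_\infty\lambda s_j^2.$$

At the two ends, $u(W_0,a_0)=\mathbb E\psi(\sigma Z)$ and $|u(W,a_n)-\psi(W)|\le\frac12\|\psi''\|_\infty a_n$. Moreover,

$$\sum_j(s_j^2-b_j)+a_n=|V^\circ-\sigma^2|.$$

Summing over $j$, and using Eq. (8) and $\mathbb EV^\circ=\sigma^2\le\lambda v$, completes the proof. ∎

### A.3 Proof of Lemma 4.3

Let $t<t'$ and $\eta:=t'-t$. The variables $g_i:=G_i(t')-G_i(t)$ lie in $[0,1]$ and all have mean $\eta$.

Let $W$ be any $\nu$-average, with summands $f_{i'}$, and put $m_i:=\mathbb E[W\mid\omega_{S_i}]$. The variable $\mathbb E[f_{i'}\mid\omega_{S_i}]$ is a function of $\omega_{S_i\cap S_{i'}}$. So $m_i$ is itself a $\nu$-average, with variance parameter

$$v_i=\sum_{i'}w_{i'}\operatorname{Var}\mathbb E[f_{i'}\mid\omega_{S_i}].$$

Lemma 3.1(a) gives $\sum_iw_iv_i\le\lambda/4$.

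Take $\theta:=\log L$, so that $\varphi(\theta)\le L$. By Eq. (6) with $X=\theta\nu m_i$, followed by Lemma 3.1(b),

$$\operatorname{Cov}(g_i,W)=\mathbb E[g_im_i]\le\frac{\lambda\eta}\theta\big(\log(1/\eta)+\nu v_iL\big).$$

We average over $i$ and use $\eta\log(1/\eta)=\eta L+\eta\log(\lambda/\eta)\le\eta L+\lambda$. This gives

$$\operatorname{Cov}\big(\widehat G(t')-\widehat G(t),W\big)\le\frac\lambda\theta(2\eta L+\lambda)\le2\rho(\eta+\lambda).$$

The bound holds in absolute value, because $-W$ is also a $\nu$-average. Finally,

$$\sigma^2(t')-\sigma^2(t)=\operatorname{Cov}\big(\widehat G(t')-\widehat G(t),\ \widehat G(t')+\widehat G(t)\big).$$

Applying the bound to $W=\widehat G(t')-t'$ and to $W=\widehat G(t)-t$ proves the lemma. ∎

### A.4 Proof of Theorem 4.4

Write $\beta:=1-\epsilon$ and $\beta':=\beta+hZ$. Let $\tau$ be the length of $\{t\in[0,1]:\widehat G(t)<\beta'\}$.

**(1) Reduction to the uniform scale.** Let $U_0$ be the image of $R^{\rm test}$ under the map in §4.1. It is uniform and independent of the sources and of $Z$.

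Suppose $R^{\rm test}>\Lambda$. Then $\widehat F$ puts mass at least $\beta'$ strictly below $R^{\rm test}$, and this mass is mapped into $[0,U_0]$. So $\widehat G(U_0)\ge\beta'$. It follows that $F(\Lambda)\ge\tau$.

If $F$ is continuous, then almost surely $R^{\rm test}\ne\Lambda$ and $\widehat G(U_0)=\widehat F(R^{\rm test})$. In that case $F(\Lambda)=\tau$. It therefore suffices to prove Eq. (4) for $\tau$, and to show that $|\mathbb E\tau-\beta|\lesssim\rho$.

**(2) Concentration.** For $t=\beta\pm x$ in $[0,1]$, the $\nu$-average $\widehat G(t)-t$ has $v\le t(1-t)\le\epsilon(1-\epsilon)+x$. Since $\theta^2/2\le\varphi(|\theta|)$, the variable $\widehat G(t)-t-hZ$ obeys the moment bound of Lemma 3.1(b) with $v$ replaced by $(1+\gamma^2)\epsilon(1-\epsilon)+x$. Hence each of the events

$$\widehat G(\beta-x)\ge\beta',\qquad\widehat G(\beta+x)<\beta' \tag{9}$$

has probability at most half the right side of Eq. (4). By monotonicity, $\tau<\beta-x$ implies the first event, and $\tau>\beta+x$ implies the second. This proves Eq. (4) for $\tau$.

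**(3) Localization.** Let $\Phi$ be the standard normal distribution function. Then $\mathbb E\tau=\int_0^1c(t)\,dt$, where

$$c(t):=\mathbb P(\widehat G(t)<\beta')=\mathbb E\,\Phi\big((\beta-\widehat G(t))/h\big).$$

Let $r:=6\sqrt{\lambda\epsilon L}$ and $I:=[\beta-r,\beta+r]$. Since $\epsilon\ge\lambda L^4$, for large $\nu_0$ we have $\lambda\le r\le\epsilon/3$, so $I\subset(0,1)$.

At $x=r$, each event in Eq. (9) has probability at most $\exp(-\nu r^2/(5\epsilon))\le\lambda$. As $c$ is nonincreasing,

$$\Big|\mathbb E\tau-(\beta-r)-\int_Ic(t)\,dt\Big|\le\lambda. \tag{10}$$

**(4) Gaussian replacement.** Let $s^2(t):=h^2+\sigma^2(t)$. For $t\in I$, apply Lemma 4.2 to $W=\widehat G(t)-t$ and $\psi(x)=\Phi((\beta-t-x)/h)$. Here

$$v\le2\epsilon,\qquad\|\psi''\|_\infty\le h^{-2},\qquad\|\psi'''\|_\infty\le h^{-3},\qquad h^2\ge\gamma^2\lambda\epsilon/2.$$

We obtain $|c(t)-\Phi((\beta-t)/s(t))|\lesssim\gamma^{-3}\sqrt{\lambda/\epsilon}$. Therefore

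$$\int_I\Big|c(t)-\Phi\Big(\frac{\beta-t}{s(t)}\Big)\Big|\,dt\lesssim\gamma^{-3}\lambda\sqrt L\le\lambda L^{13/14}\lesssim\rho. \tag{11}$$

**(5) Cancellation.** Put $s:=s(\beta)$. For $t\in I$, Lemma 4.3 gives

$$|s^2(t)-s^2|\le4\rho(|t-\beta|+\lambda)\le8\rho r.$$

Also,

$$\rho r/h^2\lesssim\gamma^{-2}L^{3/2}\sqrt{\lambda/\epsilon}\le L^{-3/14}.$$

So, for large $\nu_0$, we have $s^2(t)\in[s^2/2,2s^2]$ throughout $I$, and $s\ge h\ge\lambda$. For $a\in[s^2/2,2s^2]$,

$$\big|\partial_a\Phi(x/\sqrt a)\big|\lesssim|x|\,s^{-3}e^{-x^2/(4s^2)}.$$

The mean value theorem now gives

$$\int_I\Big|\Phi\Big(\frac{\beta-t}{s(t)}\Big)-\Phi\Big(\frac{\beta-t}s\Big)\Big|\,dt\lesssim\rho\int_{\mathbb R}\frac{|x|(|x|+\lambda)}{s^3}e^{-x^2/(4s^2)}\,dx\lesssim\rho. \tag{12}$$

Finally, $\int_I\Phi((\beta-t)/s)\,dt=r$ by symmetry. Combining Eqs. (10)–(12) yields $|\mathbb E\tau-\beta|\lesssim\rho$. ∎

### A.5 Proof of Theorem 4.5

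By exchangeability, we may fix all $C+N$ classes and let the target $S$ be a uniformly random $N$-subset, with the remaining classes as the pool.

Draw $R\sim F_S$. Next draw $T$ uniformly among the $N$-subsets disjoint from $S$, and draw $R'\sim F_T$. The pairs $(S,R)$ and $(T,R')$ are exchangeable. Define

$$p:=\mathbb P(R'\ge R\mid S,R),\qquad\alpha(z):=\mathbb P(p\le z),\qquad\chi(a):=a-\lambda\kappa(a).$$

Parts (1)–(3) prove that

$$\chi(\alpha(z))\le z\qquad\text{for every }z\ge0. \tag{13}$$

Fix $z$ and write $\alpha=\alpha(z)$. Since $\kappa\ge1$, we may assume $\alpha>\lambda$.

**(1) Counting comparisons.** Let $\mathcal G$ be the event $\{p\le z\}$. Let $\mathcal B\subset\mathcal G$ be the sub-event of probability $\lambda$ on which $R$ is smallest, with ties split by an independent uniform variable. Define $\mathcal G'$ and $\mathcal B'$ from $(T,R')$ in the same way. Put $f(S):=\mathbb P(\mathcal G\mid S)$ and $g(S):=\mathbb P(\mathcal B\mid S)$.

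Let $(Af)(S)$ be the average of $f$ over the sets disjoint from $S$, and take inner products under the uniform distribution.

On $\mathcal B\cap(\mathcal G'\setminus\mathcal B')$ we have $R'\ge R$. By symmetry, $R'\ge R$ also holds on at least half of the probability of $\mathcal B\cap\mathcal B'$, as in the tournament argument of Barber et al. (2021). Hence

$$z\lambda\ge\mathbb E[p\,\mathbf 1_{\mathcal B}]\ge\langle g,A(f-g)\rangle+\tfrac12\langle g,Ag\rangle=\langle g,A(f-g/2)\rangle. \tag{14}$$

**(2) The Kneser spectrum.** The operator $A$ is the normalized adjacency operator of a Kneser graph. Functions of $N$-subsets split into orthogonal levels $j=0,\dots,N$. On level $j$, $A$ acts as multiplication by

$$(-1)^j\prod_{i=0}^{j-1}\frac{N-i}{C-i}$$

(Lovász, 1979). Level 0 consists of the constants. Level 1 consists of the functions $\sum_{c\in S}b_c$ with $\sum_cb_c=0$, and has eigenvalue $-\lambda$. All higher eigenvalues have modulus at most $\lambda^2$.

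Write $f_1$ and $g_1$ for the level-1 components. We have $\|g\|^2\le\lambda$ and $\|f-g/2\|^2\le\alpha$. Dropping the nonnegative term $\lambda\|g_1\|^2/2$ from the expansion of Eq. (14) gives

$$z\lambda\ge\lambda(\alpha-\lambda/2)-\lambda\langle g,f_1\rangle-\lambda^2\sqrt{\lambda\alpha}.$$

Since $\sqrt{\lambda\alpha}\le1/2$,

$$\alpha-z\le\lambda+\langle g,f_1\rangle. \tag{15}$$

**(3) The first level.** Write $f_1(S)=\sum_{c\in S}b_c$, and let $\overline{b^2}$ be the mean of $b_c^2$ over all classes. The indicator of $c\in S$ lies in levels 0 and 1, so

$$\frac C{C+N-1}\,b_c=\mathbb E[f\mid c\in S]-\alpha\le1-\alpha.$$

The variance formula for sampling without replacement gives

$$\frac C{C+N-1}\,N\overline{b^2}=\|f_1\|^2\le\alpha(1-\alpha).$$

Because $\alpha>\lambda$, we have $(1+\lambda)(1-\alpha)\le1$. Thus $b_c\le1$ and $N\overline{b^2}\le\alpha$.

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Also, $e^{\theta b}\le1+\theta b+b^2\varphi(\theta)$ for $b\le1$ and $\theta>0$. Hence $\log\mathbb Ee^{\theta f_1}\le\alpha\varphi(\theta)$. By Eq. (6),

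$$\langle g,f_1\rangle\le\lambda\,\frac{L+\alpha\varphi(\theta)}\theta .$$

Minimizing over $\theta$ and substituting into Eq. (15) proves Eq. (13).

**(4) Coverage.** The function $\kappa$ is an infimum of affine functions, so $\chi$ is convex. Moreover, $\chi(0)=-\lambda<0\le\delta=\chi(\epsilon)$. It follows that $\chi(a)\le\delta$ implies $a\le\epsilon$.

For (a), $R>\Lambda(1-\delta)$ implies $p\le\delta$. By Eq. (13), this has probability $\alpha(\delta)\le\epsilon$.

For (b), an error occurs exactly when at most $m-1$ sampled residuals are at least $R$. Given $(S,R)$, this has probability $\mathbb P(\xi>p\mid p)$, where $\xi\sim\mathrm{Beta}(m,l+1-m)$ is independent. The error probability is thus at most $\mathbb E\alpha(\xi)$. By Jensen's inequality and Eq. (13),

$$\chi(\mathbb E\alpha(\xi))\le\mathbb E\xi=\frac m{l+1}\le\delta,$$

and so $\mathbb E\alpha(\xi)\le\epsilon$. ∎

### A.6 Proof of Theorem 5.1

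**(1) Construction.** Let $M:=\lfloor L/(4\log L)\rfloor$, so that $5\le M\le N$ for large $\nu$. Mark each class independently with probability $q$. Let $J$ be the number of marked classes in an episode, and put

$$a:=\mathbb P(J\ge1),\qquad\eta:=\mathbb P(J\ge M).$$

If $a\le3/4$, then $Nq\le\log4<2$ and $\eta\le2/M$. At $a=3/4$ we therefore have $a-\eta/2>1/2$. By continuity, we can choose $q$ such that

$$a-\eta/2=\epsilon,\qquad a\le3/4.$$

Then $\epsilon\le Nq\le2$, and for large $\nu$,

$$\eta\ge\binom NMq^M(1-q)^N\ge\tfrac14(\epsilon/M)^M\ge\nu^{-1/3}.$$

Let $F_T$ be uniform on

- $[0,\,1-a]$ if $J=0$;
- $[1-a,\,1-a+\eta]$ if $J\ge M$;
- $[1-a+\eta,\,1]$ otherwise.

Then $F$ is uniform on $[0,1]$, and $1-\epsilon$ is the midpoint of the middle interval.

**(2) The empirical quantile.** Let $\hat a$ and $\hat\eta$ be the fractions of pool episodes with $J\ge1$ and $J\ge M$. Put

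$$Y:=\hat a-a,\qquad X:=\hat\eta/\eta-1,\qquad\zeta:=d+hZ.$$

Both $Y$ and $\eta X$ are $\nu$-averages. Lemma 3.1(b) and the Gaussian tail bound show that the event

$$\mathcal E:=\{|X|\le1/4,\ |\zeta+Y|\le\eta/8\}$$

fails with probability $O(e^{-c\nu^{1/3}})$, for some $c>0$.

For $u\in[0,\eta]$, we have $\widehat F(1-a+u)=1-\hat a+(1+X)u$. On $\mathcal E$, the quantile therefore lies in the middle interval, and

$$\Lambda(1-\epsilon+\zeta)=1-a+\frac{\eta/2+\zeta+Y}{1+X}\le1-a+(\eta/2+\zeta+Y)(1-X)+2\eta X^2.$$

The second moment of the right side is at most polynomial in $\nu$, so $\mathcal E^c$ contributes $o(\lambda)$ to its expectation. Also, $\mathbb EX=\mathbb EY=0$, and $\eta\,\mathbb EX^2\le\lambda$ by Lemma 3.1(a). Since $\zeta$ is independent of $X$,

$$\mathbb P\big(R^{\rm test}\le\Lambda(1-\epsilon+\zeta)\big)\le1-\epsilon+d-\mathbb E[XY]+O(\lambda). \tag{16}$$

**(3) The covariance.** The variables $\hat a$ and $\hat\eta$ are U-statistics with kernels $f=\mathbf 1\{J\ge1\}$ and $g=\mathbf 1\{J\ge M\}$. Let $f_j$ and $g_j$ be the sums of the order-$j$ terms in the Hoeffding decompositions of these kernels. The covariance formula for U-statistics reads

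$$\operatorname{Cov}(\hat a,\hat\eta)=\sum_{j=1}^N\frac{\binom Nj}{\binom Cj}\,\mathbb E[f_jg_j]\ge\lambda\,\mathbb E[f_1g_1]-\lambda^2\sqrt\eta .$$

The first-order terms are the projections onto $J-Nq$. Hence

$$\mathbb E[f_1g_1]=\frac{\operatorname{Cov}(f,J)\operatorname{Cov}(g,J)}{\operatorname{Var}J}\ge\frac{Nq(1-a)\cdot\eta(M-Nq)}{Nq}\ge\frac{\eta(M-2)}4.$$

Dividing the covariance by $\eta$ gives $\mathbb E[XY]\ge\lambda M/4-O(\lambda)=\rho/16-O(\lambda)$. As $\lambda=o(\rho)$, Eq. (16) proves the theorem. ∎

### A.7 Proof of Proposition 5.2

**(a)** If $\Lambda(1)\le r$, then $F_i(r)=1$ for every $i$ with $w_i>0$. By Markov's inequality, $\mathbb P(F_i(r)=1)\le F(r)$. So Eq. (5) gives $\mathbb P(\Lambda(1)\le r)\le F(r)^{\nu^*}$. Since $F(R^{\rm test}-)$ is stochastically no larger than a uniform variable,

$$\mathbb P(R^{\rm test}>\Lambda(1))\le\mathbb E\big[F(R^{\rm test}-)^{\nu^*}\big]\le\frac1{\nu^*+1}.$$

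**A model for (b) and (c).** By linear programming duality, there are $y_j\ge0$ with $\sum_jy_j=\nu^*$ and $\sum_{j\in S_i}y_j\ge1$ for every $i$. Split $[0,\nu^*]$ into intervals $I_j$ of length $y_j$.

Take a Poisson process on $[0,\nu^*]\times(0,1]$ with intensity $du\,dx/x$. Let source $j$ be its restriction to $I_j\times(0,1]$. For each task, fix a subset of $\bigcup_{j\in S_i}I_j$ of length one. Let $R_i$ be the greatest height of a point above that subset, and let $F_i$ be the point mass at $R_i$.

Each $R_i$ is uniform on $[0,1]$. With an independent uniform $R^{\rm test}$, Definition 4.1 holds. For episodes, equal weights and $y_j=1/N$ show that $\nu^*=C/N$, and the construction then has i.i.d. classes.

**(b)** The greatest height in the whole process has distribution function $x^{\nu^*}$. Hence

$$\mathbb P\big(R^{\rm test}>\max_iR_i\big)\ge\frac1{\nu^*+1}.$$

Cut $[0,1]$ into $m$ equal cells, and replace every residual in cell $k$ by a value $x_k$. Choose $x_1<\dots<x_m$ recursively, so that the rule's output is below $x_{k+1}$ with probability at least $1-1/m$ on every input with residuals in $\{x_1,\dots,x_k\}$. This is possible because there are finitely many such inputs, and the output is finite on each.

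With probability at least $1/(\nu^*+1)-1/m$, the target lies in a higher cell than all calibration residuals. The rule then errs with conditional probability at least $1-1/m$. Letting $m\to\infty$ proves (b).

**(c)** Let $s:=1/(2\sqrt{\nu^*\epsilon})\le1/2$ and $x_0:=1-3\epsilon/2\ge1/4$. Form a second model by multiplying the intensity by $1+s$ above height $x_0$. Its residual distribution is continuous, and equals $x^{1+s}$ on $[x_0,1]$.

The Kullback–Leibler divergence of the second Poisson process from the first is

$$\nu^*\log(1/x_0)\big((1+s)\log(1+s)-s\big)\le\tfrac32\nu^*\epsilon s^2=\tfrac38.$$

By Pinsker's inequality, their total variation distance is below $1/2$.

Suppose that a threshold $x$ has coverage within less than $s\epsilon/16$ of $1-\epsilon$ in the first model. Then $x\in[x_0,1-\epsilon/2]$, so its coverages in the two models differ by

$$x-x^{1+s}\ge sx(1-x)\ge s\epsilon/8.$$

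No threshold is therefore within less than $s\epsilon/16$ of the target coverage in both models. The rule's two failure probabilities sum to at least $1/2$, so one of them is at least $1/4$. Since $s\epsilon/16=\frac1{32}\sqrt{\epsilon/\nu^*}$, this proves (c). ∎
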